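# How Many Membership Constraints Does the Balanced $k$-Cut Relaxation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous relaxation of the balanced $k$-cut problem due to Rangapuram, Mudrakarta and Hein forces each vertex of a set $I$ to belong to a single cluster. It is exact if $I$ contains all vertices and can be void if $I$ is empty. We determine how large $I$ has to be for a random geometric graph with $n$ vertices and radius $\varepsilon$ on a flat torus of any dimension $d\ge2$. The answer depends on whether an optimal partition of the underlying density has a junction, that is, a point where three clusters meet. If none does, $O(n\varepsilon)$ random vertices make the relaxation asymptotically tight. If one does, no set of $O(n\varepsilon)$ vertices is enough, however it is chosen, while random sets of any larger order suffice.

## 1 Introduction

Balanced graph cuts are a standard formulation of clustering. For two clusters they have exact continuous relaxations based on the total variation [2]. For $k$ clusters, Bresson et al. [3] minimize a sum of ratios under simplex constraints. Rangapuram, Mudrakarta and Hein [1] showed that this can be void and added membership constraints on a vertex set $I$. They prove exactness for $I=V$, where the problem is again combinatorial. For smaller $I$ they argue informally that integrality propagates through the graph, and they enlarge $I$ by a doubling heuristic.

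We ask how many membership constraints are needed. For random geometric graphs, the large-sample limit of the case $I=V$ was found in [5], building on [4]; see also [6]. For Laplacian learning with prescribed labels, Calder, Slepčev and Thorpe [7] identify the label rate below which the labels are forgotten. Membership constraints carry no labels, so the cut is free to move away from them. It is also known that simplex relaxations have fractional solutions for multiway cuts [8] and at triple junctions in images [9], and that planar foams gain energy by wetting their junctions [10]. To our knowledge, none of this work decides the tightness of the relaxation of [1] for $\emptyset\ne I\ne V$.

In this paper we give a necessary and sufficient condition for $O(n\varepsilon)$ constraints to be enough. Here $n\varepsilon$ is the order of the number of vertices incident to a smooth cut. At this scale the constraints turn into a multi-well penalty, in the way that many small holes create a potential in homogenization [11]. Without junctions the penalty is exact at a finite weight. With a junction it is never exact, even if all constraints are placed next to the junction.

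## 2 Balanced Cuts of Random Geometric Graphs

Let $\mathbb T$ be a flat rectangular torus of dimension $d\ge2$, and let $\nu=\rho\,dx$ be a probability measure with $\rho\in C^2$ and $\rho>0$. Draw $x_1,x_2,\dots$ independently from $\nu$, and let $\varepsilon=\varepsilon_n$ satisfy
$$\varepsilon\to0,\qquad n\varepsilon^d/\log n\to\infty .$$
The graph has vertex set $V=\{1,\dots,n\}$ and weights $w_{ij}=\mathbf 1\{|x_i-x_j|\le\varepsilon\}$. We write $\nu_n$ for the uniform measure on $V$, $\|\cdot\|_n$ for its $L^1$ norm and $\Delta_k$ for the simplex.

Fix $k\ge2$ and one of the balancing functions
$$s(t)=t,\qquad s(t)=\min\{t,1-t\},\qquad s(t)=\min\{(k-1)t,1-t\}.$$
They give the *Ratio Cut*, the *Ratio Cheeger Cut* and the *Asymmetric Ratio Cheeger Cut*. The rescaled Lovász extensions of the cut and of the balancing function are
$$\mathrm{TV}_n(f)=\frac1{2n^2\varepsilon^{d+1}}\sum_{i,j}w_{ij}|f_i-f_j|,\qquad S_n(f)=\int_0^1s\big(\nu_n(f>\theta)\big)\,d\theta .$$
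For $F\in\mathbb R^{n\times k}$ with columns $F_l$ and rows $F_{(i)}$, the relaxation of [1] is, up to scaling,
$$\begin{aligned}\mathrm{Rel}_n(I)=\min_F\ &\sum_{l=1}^k\frac{\mathrm{TV}_n(F_l)}{S_n(F_l)}\\ \text{subject to: }&F_{(i)}\in\Delta_k,\ \ i\in V,&&\text{(simplex constraints)}\\ &\max F_{(i)}=1,\ \ i\in I,&&\text{(membership constraints)}\\ &S_n(F_l)\ge m/n,\ \ l\le k.&&\text{(size constraints)}\end{aligned}\tag{1}$$
The constant $m\in\{1,k-1\}$ is as in [1] and will play no role. The value is non-decreasing in $I$, and $\mathrm{Opt}_n:=\mathrm{Rel}_n(V)$ is the optimal balanced $k$-cut [1, Prop. 1].

### 2.1 Continuum balanced $k$-cuts

With $\sigma=\frac12\int_{B_1}|z_1|\,dz$, put
$$\mathrm{TV}(f)=\sigma\int\rho^2\,d|Df|,\qquad P(A)=\mathrm{TV}(\mathbf 1_A),\qquad S(f)=\int_0^1s\big(\nu(f>\theta)\big)\,d\theta .$$
Both $S$ and $S_n$ are at most $1$ and are $k$-Lipschitz in the corresponding $L^1$ norm. The continuum problem is
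$$\Lambda=\min\sum_{l=1}^k\frac{P(A_l)}{s(\nu(A_l))},\tag{2}$$
over partitions of $\mathbb T$ into $k$ sets of positive measure. By the isoperimetric inequality, a bound on the objective keeps every $\nu(A_l)$ away from $0$, and hence from $1$. Thus optimal partitions exist by BV compactness.

**Definition 1.** The *support* of $A_l$ is the set of points all of whose neighborhoods meet $A_l$ in positive measure. The *interface* $\Gamma$ consists of the points in at least two supports. The set $J$ of *junctions* consists of the points in at least three.

The indicator $\chi=(\mathbf 1_{A_1},\dots,\mathbf 1_{A_k})$ is taken to be locally constant off $\Gamma$. We write $\omega=|B_1|$, and $\psi$ is a smooth radial probability density which is positive exactly on $B_1$, with rescalings $\psi_t$. Positive constants $c,C,r_0$ are deterministic and may change from line to line.

## 3 Number of Membership Constraints Needed for Tightness

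Since the sample is i.i.d., $I_n^\beta=\{i\in V: i\le\beta n\varepsilon\}$ is a uniformly random set of its size.

**Theorem 1.** *Almost surely $\mathrm{Opt}_n\to\Lambda$, and the following statements hold.*

*(a) If $\beta_n\to\infty$, then $\mathrm{Rel}_n(I_n^{\beta_n})\to\Lambda$.*

*(b) Suppose that no optimal partition of (2) has a junction. There is a deterministic $\beta_0<\infty$ such that $\mathrm{Rel}_n(I_n^\beta)\to\Lambda$ for all $\beta\ge\beta_0$. For such $\beta$, every sequence of solutions has a subsequence along which $\frac1n\sum_i|F_{(i)}-\chi(x_i)|\to0$ for some optimal partition $\chi$.*

*(c) Suppose that some optimal partition has a junction. Then for every $\beta\ge0$,*
$$\limsup_n\max_{|I|\le\beta n\varepsilon}\mathrm{Rel}_n(I)\le\Lambda-ce^{-C\beta},\qquad \limsup_n\mathrm{Rel}_n(I_n^\beta)\le\Lambda-\frac c{1+\beta}.$$

*(d) For the Ratio Cut, $\limsup_n\max_{|I|\le\beta n\varepsilon}\mathrm{Rel}_n(I)\le C\beta$.*

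Thus $O(n\varepsilon)$ constraints can make the relaxation asymptotically tight if and only if no optimal partition has a junction. The maximum in (c) covers every rule for choosing $I$, including rules that know the optimal cut. Part (d) shows that the order in (b) cannot be lowered for the Ratio Cut. The proof occupies Sections 4–6.

**Both cases occur for the uniform density:** Let $k=9$ and $\mathbb T=\mathbb R/L\mathbb Z\times\mathbb R/\mathbb Z$. After multiplication by a constant, each of the three objectives is at least $\sum_l\mathrm{Per}(A_l)/|A_l|$, with equality for equal areas.

For $L=26$, nine equal bands have value $162/26<2\pi$. The least-perimeter sets are discs for areas below $1/\pi$, and bands of perimeter $2$ for areas between $1/\pi$ and $L-1/\pi$ [12]. A cluster of area at most $1/\pi$ therefore costs at least $2\pi$. If there is none, the value is at least $\sum_l2/|A_l|\ge162/26$, with equality only for equal bands. Hence (b) applies.

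For $L=1$, the $3\times3$ grid has value $108$. Suppose an optimal partition has no junction. Its interfaces then locally minimize length under an area constraint, so they are disjoint circles and closed geodesics. With geodesics only, the value is at least $162$. If there is a circle, slide an innermost disc until it touches another interface. The partition stays optimal, but the surrounding cluster has density zero at a point of its support, contrary to Lemma 2 below. Hence (c) applies.

## 4 Continuum Limit of the Relaxation

For a finite measure $\mu$ and $u:\mathbb T\to\Delta_k$ with all $S(u_l)>0$, define
$$E_\mu(u)=\sum_l\frac{\mathrm{TV}(u_l)}{S(u_l)}+\omega\int W_u(u(x))\rho(x)\,d\mu(x),\qquad W_u(y)=\min_j\sum_l\frac{|y_l-\delta_{jl}|}{S(u_l)} .$$
Let $e(\mu)$ be the infimum of $E_\mu$ over smooth $u$. By mollification, $e(\beta\nu)$ is also the infimum over BV. In particular $e(\beta\nu)\le\Lambda$.

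**The sample:** Choose $\delta=o(\varepsilon)$ with $n\delta^d/\log n\to\infty$. Tile $\mathbb T$ by boxes $Q$ of diameter at most $\delta$ and volume at least $c\delta^d$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely all boxes contain $(1+o(1))n\nu(Q)$ points, uniformly. Likewise, for every $\beta$ and all large $n$,
$$\#\{i\in I_n^\beta:x_i\in B_r(x)\}\le C_\beta(n\varepsilon r^d+\log n)\qquad(x\in\mathbb T,\ r\ge\delta).\tag{3}$$
To a set $I$ we associate $\mu_n=\frac1{n\varepsilon}\sum_{i\in I}\delta_{x_i}$. For $I=I_n^\beta$, the law of large numbers gives $\mu_n\rightharpoonup\beta\nu$. From now on we fix a sample with these properties. The box counts imply that vertex $i$ has degree $(1+o(1))\omega n\varepsilon^d\rho(x_i)$, uniformly in $i$, and that $\mathrm{TV}_n(f)\to\mathrm{TV}(f)$ for smooth $f$.

Let $I=I_n^\beta$. By (3), $I$ contains a uniformly vanishing fraction of the points of each box. Divide each box into cells of equal volume, one for each of its vertices outside $I$. The cell of $j$ has volume $(1+o(1))/(n\rho(x_j))$. For $f$ on $V\setminus I$, let $f^\sharp$ equal $f_j$ on the cell of $j$. Let $\mathrm{TV}'_n$ be the part of $\mathrm{TV}_n$ from edges inside $V\setminus I$, and put
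$$\Pi_n(f)=\frac1{n^2\varepsilon^{d+1}}\sum_{i\in I,\,j\notin I}w_{ij}f_j .$$
The compactness statement and the first inequality below are versions of results in [4].

**Lemma 1.** *Fix $\beta\ge0$. If $f_n\ge0$ and $\|f_n^\sharp\|_1+\mathrm{TV}'_n(f_n)$ is bounded, then along a subsequence $f_n^\sharp\to f$ in $L^1$. Along any such subsequence,*
$$\liminf\mathrm{TV}'_n(f_n)\ge\mathrm{TV}(f),\qquad\liminf\Pi_n(f_n)\ge\omega\beta\int f\rho\,d\nu .$$

**Proof:** In this proof constants may depend on $\beta$ and on the assumed bound. Put $g=f_n^\sharp$, $\varepsilon'=\varepsilon-2\delta$ and
$$N_r(g)=\frac1{2r^{d+1}}\iint_{|x-y|\le r}|g(x)-g(y)|\,d\nu\,d\nu .$$
The cell volumes give $N_{\varepsilon'}(g)\le(1+o(1))\mathrm{TV}'_n(f_n)$. Hence $\|g-g*\psi_{\varepsilon'}\|_1\le C\varepsilon$ and $\|\nabla(g*\psi_{\varepsilon'})\|_1\le C$. This gives compactness, and also
$$\|g(\cdot+z)-g\|_1\le C(|z|+\varepsilon).\tag{4}$$
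For fixed $h>0$, convexity gives $N_{\varepsilon'}(g*\psi_h)\le(1+Ch)N_{\varepsilon'}(g)$. The left side tends to $\mathrm{TV}(f*\psi_h)$, because $g*\psi_h\to f*\psi_h$ in $C^2$. Letting $h\to0$ proves the first inequality.

Let $M_rg(x)$ be the mean of $g$ over $B_r(x)$. Then $\Pi_n(f_n)\ge(1-o(1))\,\omega\int\rho M_{\varepsilon'}g\,d\mu_n$. For $\varepsilon'\le r\le r'\le2r$, (3) and (4) give
$$\int|M_rg-M_{r'}g|\,d\mu_n\le\frac{C\sup_y\mu_n(B_{2r}(y))}{r^{2d}}\iint_{|y-y'|\le4r}|g(y)-g(y')|\le C\Big(r+\frac{\log n}{n\varepsilon r^{d-1}}\Big).$$
Summing over dyadic radii and using $d\ge2$,
$$\int|M_{\varepsilon'}g-M_hg|\,d\mu_n\le Ch+C\frac{\log n}{n\varepsilon^d}.$$
For fixed $h$, $M_hg\to M_hf$ uniformly and $\mu_n\rightharpoonup\beta\nu$. Let $n\to\infty$ and then $h\to0$. $\Box$

**Proposition 1.** *(i) For arbitrary sets $I_n$ with $\mu_n\rightharpoonup\mu$ along a subsequence, $\limsup\mathrm{Rel}_n(I_n)\le e(\mu)$ along that subsequence.*

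*(ii) There are $\beta_1,c_1>0$ such that $\mathrm{Rel}_n(I_n^\beta)\to e(\beta\nu)$ for all $\beta\ge\beta_1$. For solutions $F$, the functions $F^\sharp$ converge along subsequences to minimizers $u\in BV$ of $E_{\beta\nu}$ with all $S(u_l)\ge c_1$.*

**Proof:** (i) Let $u$ be smooth. Put $F_{(i)}=u(x_i)$ for $i\notin I_n$. For $i\in I_n$, take the vertex of $\Delta_k$ that attains $W_u(u(x_i))$. As $|I_n|=o(n)$, we have $S_n(F_l)\to S(u_l)$, so $F$ is eventually feasible. By the triangle inequality and the degree estimate,
$$\mathrm{TV}_n(F_l)\le\mathrm{TV}_n(u_l)+\frac{\omega+o(1)}{n\varepsilon}\sum_{i\in I_n}\rho(x_i)|F_{il}-u_l(x_i)| .$$
The objective is therefore at most $E_\mu(u)+o(1)$.

(ii) We first bound the denominators from below. For all large $n$ we have two inequalities. If $g\ge0$ vanishes on $I$, then
$$\mathrm{TV}_n(g)=\mathrm{TV}'_n(g)+\Pi_n(g)\ge\tfrac12\omega\beta(\min\rho)\|g\|_n.\tag{5}$$
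If $0\ne p\ge0$, then
$$\mathrm{TV}_n(p)\le4k(\Lambda+1)\|p\|_n\quad\Longrightarrow\quad\nu_n(p>0)\ge c_0.\tag{6}$$
Both follow by applying Lemma 1 to a sequence of counterexamples of norm one. For (6) use $\beta=0$. The limit then has a level set $A$ with $0<\nu(A)\le c_0$ and $P(A)\le4k(\Lambda+1)\nu(A)$, which the isoperimetric inequality excludes for small $c_0$.

Let $F$ solve (1). By (i), $\mathrm{TV}_n(F_l)\le(\Lambda+1)S_n(F_l)$ for large $n$. If $\nu_n(F_l>\frac12)\le\frac12$, put $f=F_l$. Otherwise $S_n(F_l)\ge\frac14$ for the Ratio Cut, and for the two Cheeger cuts we put $f=1-F_l$. With $p=(2f-1)_+$, the formula for $S_n$ gives
$$\tfrac12\|p\|_n\le S_n(F_l)\le k\|f\|_n .$$
The function $f-p=\min\{f,1-f\}$ vanishes on $I$ and has total variation at most $\mathrm{TV}_n(f)\le k(\Lambda+1)\|f\|_n$. For $\beta\ge\beta_1$, (5) therefore yields $\|p\|_n\ge\frac12\|f\|_n$. Since $\mathrm{TV}_n(p)\le2\mathrm{TV}_n(f)$, (6) applies. Hence $\|f\|_n\ge c_0/2$ and $S_n(F_l)\ge c_0/8$.

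By Lemma 1, $F^\sharp\to u$ along a subsequence, and $S_n(F_l)\to S(u_l)\ge c_1$. Edges inside $V\setminus I$ contribute at least $\sum_l\mathrm{TV}(u_l)/S(u_l)$ in the limit. Rows in $I$ are vertices of $\Delta_k$, so the edges between $I$ and $V\setminus I$ contribute at least $(1-o(1))\Pi_n(W_u(F))$. As $W_u$ is Lipschitz, Lemma 1 applies to $W_u(F)$. Thus $\liminf\mathrm{Rel}_n(I_n^\beta)\ge E_{\beta\nu}(u)\ge e(\beta\nu)$, and (i) finishes the proof. $\Box$

Theorem 1(d) follows from (i) and weak compactness of $\mu_n$, by testing with $u\equiv(1/k,\dots,1/k)$.

If $\rho$ is constant, averaging over all translates of $u$ gives $e(\mu)\le e(\beta\nu)$ whenever $\mu(\mathbb T)\le\beta$. In that case, for $\beta\ge\beta_1$, no choice of $I$ is asymptotically better than the random one.

## 5 Tightness in the Absence of Junctions

We round fractional solutions to disjoint sets $A=(A_1,\dots,A_k)$ that may leave a remainder $A_0$ unassigned. For $0<\gamma\le\infty$ let
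$$G_\gamma(A)=\sum_{l=1}^k\frac{P(A_l)}{s(\nu(A_l))}+\gamma\,\nu(A_0),$$
so that $G_\infty$ is problem (2). This is a penalized form of the wet foam model in [10]. Minimizers exist as in Section 2.1, and their volumes stay away from $0$ and $1$ uniformly in $\gamma$. The uncrossing step in the next proof is borrowed from multiway cut rounding [13].

**Proposition 2.** *Let $\beta$ be large and $\gamma=\omega\beta\min\rho/6$. If $E_{\beta\nu}(u)\le\Lambda$ and all $S(u_l)\ge c_1$, then*
$$E_{\beta\nu}(u)\ge\min G_\gamma+\gamma w,\qquad w:=\int(1-\max_lu_l)\,d\nu .$$

**Proof:** Since $S\le1$, the penalty in $E_{\beta\nu}$ is at least $6\gamma w$. The sets $Z_\theta=\{1-\max_lu_l\ge\min(\theta,1-\theta)\}$ satisfy $\int_0^1\nu(Z_\theta)\,d\theta\le2w$. By the coarea formula there is a $\theta\in(0,1)$ for which the sets $A_l=\{u_l>\theta\}$ satisfy
$$\sum_l\frac{P(A_l)}{S(u_l)}+2\gamma\big(\nu(Z_\theta)+w\big)\le E_{\beta\nu}(u).\tag{7}$$
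Outside $Z_\theta$ they form the partition by largest coordinate of $u$.

Submodularity and symmetry of $P$ give $P(A_i\setminus A_j)+P(A_j\setminus A_i)\le P(A_i)+P(A_j)$. We can therefore remove $A_i\cap A_j$ from one of the two sets without increasing its perimeter. Doing this for each pair makes the sets disjoint, preserves (7) and changes nothing outside $Z_\theta$.

Now $A_0\subset Z_\theta$ and $|s(\nu(A_l))-S(u_l)|\le k(\nu(Z_\theta)+w)\le C/\gamma$. Replacing the denominators in (7) by $s(\nu(A_l))$ thus costs at most $C(\nu(Z_\theta)+w)$. The claim follows once $\gamma\ge C$. $\Box$

Let $A$ minimize $G_\gamma$ and put $a_l=1/s(\nu(A_l))$. Since $1/s$ is locally Lipschitz on $(0,1)$, every competitor $A'$ that is close to $A$ in measure satisfies
$$\sum_la_lP(A_l)+\gamma\nu(A_0)\le\sum_la_lP(A'_l)+\gamma\nu(A'_0)+C\sum_l|A_l\triangle A'_l|,\tag{8}$$
with $C$ independent of $\gamma$. The next lemma is the elimination property of immiscible fluids [14, 15]. We include the proof because we need it uniformly in $\gamma$.

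**Lemma 2.** *There are $\eta,r_0>0$, independent of $\gamma$, with the following property. Let $O=\mathbb T\setminus A_i$, or let $\gamma=\infty$ and $O=\mathbb T\setminus(A_i\cup A_j)$, where $i,j\ge1$. If $r\le r_0$ and $|O\cap B_r(x)|\le\eta r^d$, then $|O\cap B_{r/2}(x)|=0$.*

**Proof:** Put $B_t=B_t(x)$ and $v(t)=|O\cap B_t|$. In the first case give $O\cap B_t$ to cluster $i$. This does not enlarge $A_0$, and it saves at least $a_iP(O;B_t)$ inside $B_t$.

In the second case give $O\cap B_t$ to whichever of $i,j$ is cheaper. The new cost inside $B_t$ is
$$(a_i+a_j)\min\{P(A_i;B_t),P(A_j;B_t)\}\le a_iP(A_i;B_t)+a_jP(A_j;B_t).\tag{9}$$
Thus the perimeters of all other clusters in $B_t$ are saved.

In both cases the new boundary on $\partial B_t$ costs at most $Cv'(t)$ for almost every $t$. By (8), $P(O\cap B_t)\le C(v'+v)$. For small $r_0$ the isoperimetric inequality gives $v^{1-1/d}\le Cv'$. If $v(r/2)>0$, integration yields $v(r)\ge cr^d$. Take $\eta<c$. $\Box$

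For an optimal partition and $0<t\le r\le r_0$ we obtain
$$cr^{d-1}\le|D\chi|(B_r(x))\le Cr^{d-1}\qquad(x\in\Gamma),\tag{10}$$
$$|\{\mathrm{dist}(\cdot,\Gamma)\le t\}\cap B_r(x)|\le Ctr^{d-1}\qquad(x\in\mathbb T),\tag{11}$$
$$|B_r(x)\setminus(A_i\cup A_j)|\ge\eta r^d\qquad(x\in J,\text{ all }i,j).\tag{12}$$
The upper bound in (10) follows from (8) by giving the ball to one cluster. The lower bound follows from Lemma 2 and the relative isoperimetric inequality. Packing balls of radius $t$ centered on $\Gamma$ gives (11), and (12) is Lemma 2.

**Proposition 3.** *We have $\min G_\gamma\to\Lambda$ as $\gamma\to\infty$. If no optimal partition has a junction, then $\min G_\gamma=\Lambda$ for all large $\gamma$.*

**Proof:** The minimum is non-decreasing in $\gamma$ and at most $\Lambda$. Along a sequence $\gamma\to\infty$, minimizers $A^\gamma$ converge in $L^1$ to a partition $A$. Lower semicontinuity proves the first claim and shows that $A$ is optimal.

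Suppose that $A$ has no junction. The intersections $\Gamma_{ij}$ of two supports are then disjoint compact sets. Choose open neighborhoods $U_{ij}$ whose closures are disjoint and meet only the supports of $A_i$ and $A_j$. Cover $\mathbb T\setminus\bigcup U_{ij}$ by finitely many small balls whose doubles each lie in one cluster of $A$. By Lemma 2, $A^\gamma=A$ on these balls for large $\gamma$.

Hence $U_{ij}\setminus(A_i^\gamma\cup A_j^\gamma)$ is compactly contained in $U_{ij}$, up to a null set. Let $v_0$ be the volume of its unassigned part and $v$ the volume of the rest. Give the whole set to the cheaper of $i,j$. No boundary term arises, so (8), the comparison (9) in $U_{ij}$ and the isoperimetric inequality give
$$cv^{1-1/d}+c\gamma v_0\le C(v+v_0).$$
Since $v\to0$ and $\gamma\to\infty$, eventually $v=v_0=0$. Then $A^\gamma$ is a partition, and $\min G_\gamma=\Lambda$. $\Box$

**Proof of Theorem 1, first claim and (a), (b):** Restrict an optimal partition to the sample. By (11), $O(n\delta)$ vertices lie in boxes meeting $\Gamma$, and their edges contribute $O(\delta/\varepsilon)$ to $\mathrm{TV}_n(\chi_l)$. The other edges contribute at most $(1+o(1))N_{\varepsilon+2\delta}(\chi_l)$. Integration along segments and smooth approximation give $N_r(g)\le(1+Cr)\mathrm{TV}(g)$. Also $S_n(\chi_l)\to S(\chi_l)$. Thus $\limsup\mathrm{Opt}_n\le\Lambda$.

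For large $\beta$, Propositions 1 and 2 give $\mathrm{Opt}_n\ge\mathrm{Rel}_n(I_n^\beta)\to e(\beta\nu)\ge\min G_\gamma$. Proposition 3 and monotonicity in $I$ prove $\mathrm{Opt}_n\to\Lambda$ and (a).

Without junctions and for large $\beta$, every limit $u$ of solutions satisfies $\Lambda\ge E_{\beta\nu}(u)\ge\Lambda+\gamma w$. So $u$ is the indicator of an optimal partition. By (11), convergence of $F^\sharp$ to $u$ gives the convergence stated in (b). $\Box$

## 6 Looseness at Junctions

Fix an optimal partition with $J\ne\emptyset$. We show that making it fractional within distance $R$ of $J$ gains an amount of order $R$. Moving $J$ by a distance $r$ costs only $O(r^2)$. We can therefore move the junctions to a place with few constraints.

### 6.1 Size of the junction set

The next lemma is a "no holes" property in the spirit of [16]. For equal weights, blow-ups at junctions are studied in [17].

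We use the following standard facts about local minimizers of $\sum_la_l|D\chi_l|$; see [14, 15] and the methods of [18, Chs. 21 and 28]. Limits of rescalings of a partition satisfying (8), at scales tending to zero, are local minimizers in $\mathbb R^d$. Blow-ups of local minimizers are minimizing cones. A blow-up of a minimizing cone $K\times\mathbb R^q$ at $(y,0)$ with $y\ne0$ has the form $K'\times\mathbb R^{q+1}$ with $K'$ minimizing. Finally, a perimeter-minimizing boundary is smooth at any point where a ball touches it from one side [19].

**Lemma 3.** *For $x\in J$ and $0<t\le r\le r_0$, the set $J\cap B_r(x)$ contains at least $c(r/t)^{d-2}$ points at mutual distance at least $t$.*

**Proof:** This is trivial for $d=2$. For $d\ge3$ it suffices to show that some orthogonal projection of $J\cap B_r(x)$ to a $(d-2)$-plane contains a ball of radius $cr$. Otherwise there are counterexamples $(x_j,r_j)$ with $r_j\to0$ and $c=1/j$. Their rescalings subconverge to a local minimizer, which has a junction at $0$ by (12).

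Lemma 2 and (12) hold for local minimizers with the same proof, so junctions persist under blow-up. By repeated blow-up we reach a cone $K\times\mathbb R^{d-p}$, where $K$ is minimizing in $\mathbb R^p$ and has $0$ as its only junction. Clearly $p\ge2$.

Suppose $p\ge3$. The interfaces between pairs of clusters meet $S^{p-1}$ in disjoint compact sets. At least two of them are non-empty, because the sphere is connected and at least three clusters occur. Take a shortest arc between two of them. The cap centered at its midpoint touches both. Near each endpoint only two clusters occur, so both sets are smooth minimal hypersurfaces of the sphere there. As in Frankel's argument [20], the second variations of length along $p-2$ orthonormal parallel normal fields sum to $-(p-2)$ times the length. This contradicts the choice of the arc. Hence $p=2$.

So $K$ consists of at least three sectors. Their labels form a closed walk on the 1-skeleton of $\Delta_k$. A reversal $i,j,i$ requires the middle sector to have angle at least $\pi$, since otherwise cutting off its tip lowers the energy. Thus there is at most one reversal. A contractible closed walk lifts to a closed walk in a tree and reverses at two or more leaves. Hence our walk is not contractible.

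For large $j$, some ball in $B_{r_j}(x_j)$ of radius $3\tau r_j$, with $\tau>0$ independent of $j$, can be rescaled to $B_3$ so that the partition is as close as we wish in $L^1$ to $K\times\mathbb R^{d-2}$. Consider a disc $\overline B{}^2_1\times\{z\}$ with $|z|<1$. By Lemma 2, its boundary circle meets only the support of the correct cluster in the middle of each sector, and only the two adjacent supports in between.

If the disc contained no junction, a partition of unity subordinate to small neighborhoods of the supports would map it into the 1-skeleton of $\Delta_k$. On the circle this map is homotopic to the walk, which is impossible. So every such disc contains a junction. The projection contains a ball of radius $\tau r_j$, a contradiction. $\Box$

### 6.2 Local gain and shifts

**Lemma 4.** *For $x\in J$ and $R\le r_0$ there is $u\in BV(\mathbb T;\Delta_k)$, equal to $\chi$ outside a compact subset of $B=B_R(x)$, with*
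$$\sum_la_l|Du_l|(B)\le\sum_la_l|D\chi_l|(B)-cR^{d-1}.$$

**Proof:** We first show that mollification gains at every junction. For $y\in J$ and $t\le r_0/3$,
$$\sum_l\int_{B_t(y)}\big(|D\chi_l|*\psi_t-|D\chi_l*\psi_t|\big)\ge ct^{d-1}.\tag{13}$$
Otherwise rescale a sequence of counterexamples to $t=1$. By (10), they subconverge in $L^1(B_3)$ to a partition $\chi^\infty$. Lower semicontinuity and Fatou's lemma show that the continuous non-negative functions $|D\chi_l^\infty|*\psi-|D\chi_l^\infty*\psi|$ vanish on $B_1$.

Equality at $0$ means that each cluster has a constant normal in $B_1$. Each is therefore empty, all of $B_1$, or the intersection of $B_1$ with a half-space. In the last case its flat face is shared by another cluster, and these two fill $B_1$. So at most two clusters occur, contrary to (12). This proves (13).

Let $t=R/L$ with $L$ large. Take $\varphi\in C_c^\infty(B_1;[0,1])$ equal to $1$ on $B_{3/4}$, and put
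$$h=t\varphi\Big(\frac{\cdot-x}R\Big),\qquad\Phi_z=\mathrm{id}+hz,\qquad u=\int\chi\circ\Phi_z^{-1}\,\psi(z)\,dz .$$
For $|z|\le1$, $\Phi_z$ is a diffeomorphism of $B$. By convexity, $|Du_l|\le\lambda_l:=\int|D(\chi_l\circ\Phi_z^{-1})|\,\psi(z)\,dz$ as measures. The tangential Jacobian of $\Phi_z$ is $1+z\cdot\nabla^{\mathrm{tan}}h+O(L^{-2})$, and the linear term averages to zero. By (10),
$$\lambda_l(B)\le|D\chi_l|(B)+CL^{-2}R^{d-1}.$$
On $B_{R/2}(x)$ we have $u=\chi*\psi_t$ and $\lambda_l=|D\chi_l|*\psi_t$. By Lemma 3 this ball contains at least $cL^{d-2}$ disjoint balls of radius $t$ centered on $J$. By (13), the total saving is at least $(cL^{-1}-CL^{-2})R^{d-1}$. Fix $L$ large. $\Box$

The Cheeger balancing functions have kinks, so we shift the partition with its volumes held fixed. This is the usual volume-fixing construction [18, Ch. 29].

**Lemma 5.** *For $|z|\le r_0$ there are diffeomorphisms $\Psi_z$ of $\mathbb T$, equal to translation by $z$ on a fixed neighborhood of $J$, such that*
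$$\nu(\Psi_zA_l)=\nu(A_l)\ \text{ for all }l,\qquad\sum_la_lP(\Psi_zA_l)\le\Lambda+C|z|^2 .$$

**Proof:** At $\mathcal H^{d-1}$-almost every point, at most two clusters have positive upper density [21, Thm. 4.17]. Hence $|D\chi|(J)=0$ by (12).

As $X$ ranges over smooth vector fields compactly supported off $J$, the vectors $\big(\int_{A_l}\mathrm{div}(\rho X)\big)_l$ span $\{v:\sum_lv_l=0\}$. Otherwise a non-constant vector $b$ would satisfy $D\sum_lb_l\chi_l=0$ off $J$, and hence on $\mathbb T$, which is impossible.

Choose fields $X_1,\dots,X_{k-1}$ that give a basis, and consider $x\mapsto x+z+\sum_p\tau_pX_p(x)$. Since $\rho\in C^2$, the volumes and perimeters of the images are $C^2$ in $(z,\tau)$. The implicit function theorem gives a $C^2$ map $\tau(z)$, with $\tau(0)=0$, that preserves all volumes. The resulting objective is $C^2$ in $z$ and minimal at $z=0$. $\Box$

### 6.3 Avoiding the membership constraints

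Let $u\in BV(\mathbb T;\Delta_k)$ have all $S(u_l)\ge c$ and be $\{0,1\}$-valued outside a compact set $Z$. Then for every finite measure $\mu$,
$$e(\mu)\le E_0(u)+C\mu(Z).\tag{14}$$
To see this, test $e(\mu)$ with $(u*\psi_t)(\cdot+z)$ and average over $z$ with weight $\psi_h$. As $t\to0$, the averaged penalty is at most $C(\mu*\psi_h)(Z)+o(1)$, because $\mu*\psi_h$ has a bounded density. The ratios contribute at most $(1+Ch)E_0(u)+o(1)$. Now let $h\to0$.

**Proof of Theorem 1(c):** By weak compactness and Proposition 1(i), it suffices to bound $e(\mu)$ for all $\mu$ with $\mu(\mathbb T)\le\beta$.

Let $R$ and $|z|$ be small, and let $Y'\subset J$ be $3R$-separated. Apply Lemma 4 in each ball $B_R(y)$, $y\in Y'$, and transport the result by $\Psi_z$. On each ball $\Psi_z$ is a translation and $\rho^2$ varies by $O(R)$, so each ball still saves $cR^{d-1}$ in $\sum_la_l\mathrm{TV}(u_l)$. The denominators change by $O(R^d|Y'|)$. This is $O(R)$ by (10), and its effect is absorbed by the saving. By Lemma 5 and (14),
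$$e(\mu)\le\Lambda+C|z|^2-cR^{d-1}|Y'|+C\sum_{y\in Y'}\mu\big(\overline B_R(y+z)\big).\tag{15}$$

For $\mu=\beta\nu$ take $z=0$ and $|Y'|=\lceil cR^{2-d}\rceil$, as Lemma 3 allows. Then $e(\beta\nu)\le\Lambda-cR+C\beta R^2$. Taking $R$ to be a small multiple of $1/(1+\beta)$ proves the second inequality in (c).

Now let $\mu$ be arbitrary. By (11) there is $\kappa\in(0,\frac13)$ with the following property. If $y\in J$, $r$ is small and $z$ is uniform in $B_r$, then $\mathrm{dist}(y+z,\Gamma)\ge2\kappa r$ with probability at least $\frac12$.

Let $R\le\kappa r$. By Lemma 3, choose at least $cr^{2-d}$ points $\xi_p\in J$ that are $6r$-separated. In each $J\cap B_r(\xi_p)$ choose exactly $N=\lceil c(r/R)^{d-2}\rceil$ points that are $3R$-separated. Their union $Y$ has at least $cR^{2-d}$ elements. Put
$$Y_z=\{y\in Y:\mathrm{dist}(y+z,\Gamma)\ge2\kappa r\},\qquad H_r=\{\kappa r\le\mathrm{dist}(\cdot,\Gamma)\le2r\}.$$
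Then $\mathbb E|Y_z|\ge|Y|/2$, and $\overline B_R(y+z)\subset H_r$ for $y\in Y_z$.

A given point can lie in a ball $\overline B_R(y+z)$ only if it is within distance less than $3r$ of the corresponding $\xi_p$. This holds for at most one $p$. Each of the $N$ balls of that group covers the point with probability at most $(R/r)^d$. Hence
$$\mathbb E\sum_{y\in Y_z}\mu\big(\overline B_R(y+z)\big)\le N(R/r)^d\mu(H_r)\le C(R/r)^2\mu(H_r).$$
Averaging (15) with $Y'=Y_z$ gives constants $b_1,b_2>0$, independent of $\mu$, $r$ and $R$, such that
$$e(\mu)\le\Lambda+b_1r^2-b_2R+b_1(R/r)^2\mu(H_r).$$
Take $R=\lambda r^2$ with $\lambda=3b_1/b_2$, which is admissible for $r$ at most some constant $r_*$. Then
$$\mu(H_r)\le\lambda^{-2}\quad\Longrightarrow\quad e(\mu)\le\Lambda-b_1r^2 .$$
The shells $H_r$ for $r=r_*(\kappa/3)^j$, $j=0,1,\dots$, are disjoint. One of those with $j\le\lambda^2\beta$ therefore has mass at most $\lambda^{-2}$. This yields $e(\mu)\le\Lambda-b_1r_*^2(\kappa/3)^{2\lambda^2\beta}$. $\Box$

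## 7 Conclusion

On random geometric graphs, membership constraints on a vanishing fraction of the vertices make the relaxation of [1] asymptotically tight. A fraction of order $\varepsilon$ suffices exactly when no optimal partition has a junction. With a junction, tightness requires $|I|/(n\varepsilon)\to\infty$, and random sets achieve it under this condition alone.

These results concern the global optimum of (1), not the output of a particular descent method. We have not proved that the two gap bounds in Theorem 1(c) have the optimal dependence on $\beta$. Domains with boundary, and exactness at finite $n$ in case (b), also remain open.
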